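\documentclass[12pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb,enumerate}

\DeclareMathOperator{\var}{VaR}
\DeclareMathOperator{\es}{ES}
\DeclareMathOperator{\covar}{CoVaR}
\DeclareMathOperator{\coes}{CoES}
\DeclareMathOperator{\mes}{MES}
\newcommand{\E}{\mathrm{E}}
\renewcommand{\P}{\mathrm{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Scal}{\mathcal{S}}
\newcommand{\Tcal}{\mathcal{T}}
\newcommand{\Hcal}{\mathcal{H}}
\newcommand{\Zcal}{\mathcal{Z}}
\newcommand{\Mcal}{\mathcal{M}}
\newcommand{\Yt}{\widetilde{Y}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

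\title{On the representation of dependence consistent convex risk measures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mainik and Schaanning proved that Conditional Value-at-Risk ($\covar$) with the
stress event $X\ge\var_\alpha(X)$ is monotone in the concordance order, and
they asked for representations of the functionals with this property. We answer
this question for real-valued convex risk measures on $L^p$, assuming the Fatou
property if $p=\infty$ and a probability space that allows independent
randomization. Such a risk measure is dependence consistent if and only if it is
a penalized supremum of mixtures of explicit functionals that extend
Conditional Expected Shortfall ($\coes$). The conditioning variable $X$ may be a
vector with arbitrary distribution, provided that the stress events form a
lattice. For integrable losses with a common distribution, the extended $\coes$
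characterizes the dependence order, which the classical $\coes$ does not. For
univariate, continuously distributed $X$ we also show that no proper closed
subfamily of the extended $\coes$ suffices for the representation, and that the
classical $\coes$ does not suffice even up to a universal constant factor.
\end{abstract}

\section{Introduction}

This paper deals with risk measures that assess a loss $Y$ in the light of its
dependence on a second loss $X$, such as that of another bank or of the whole
financial system. The best known example is the Conditional Value-at-Risk
($\covar$) of Adrian and Brunnermeier \cite{AB}. In the version of Girardi and
Erg\"un \cite{GE}, it is a quantile of $Y$ given $X\ge\var_\alpha(X)$. The main
theorem of Mainik and Schaanning \cite[Theorem 3.4]{MS} says that, for
continuous margins and a fixed distribution of $Y$, two copulas are ordered by
concordance exactly when the values of $\covar$ are ordered at all confidence
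levels. They call monotonicity in this order \emph{dependence consistency} and
pass it on to Conditional Expected Shortfall ($\coes$) and Marginal Expected
Shortfall ($\mes$). Their concluding section poses the problem of
characterizing or representing dependence consistent functionals.

Later work has enlarged the list of examples. Sordo, Bello and Su\'arez-Llorens
\cite{SBS} compare co-risk measures for different margins under positive
dependence. Dhaene, Laeven and Zhang \cite{DLZ}, who quote the open problem,
prove dependence consistency of conditional distortion risk measures.
Comparisons with several conditioning institutions are given in \cite{PWZ}.
These results concern prescribed families of functionals. On the axiomatic side,
Kusuoka \cite{Ku} and Frittelli and Rosazza Gianin \cite{FR} represent law
invariant coherent and convex risk measures by Expected Shortfall ($\es$). Assa
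and Liu \cite{AL} represent distortion, quantile and coherent risk measures that
depend on the joint law of $Y$ and a factor $X$. Their axioms require
invariance, but no monotonicity with respect to dependence. We know of no
earlier representation of the dependence consistent convex risk measures.

We provide such a representation. To each event $B$ of positive probability we
attach a coherent functional $\coes^B$, given by an explicit formula. It is the
smallest dependence consistent majorant of $\E[Y|B]$. On a probability space
that allows independent randomization, we prove that a real-valued convex risk
measure on $L^p$ (with the Fatou property if $p=\infty$) is dependence
consistent if and only if it is a penalized supremum of mixtures of the
$\coes^B$. This leads to a necessary and sufficient condition for two losses,
with possibly different distributions, to be ranked alike by all these risk
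measures. For equal distributions the condition is the dependence order itself,
so that both directions of the theorem in \cite{MS} have a coherent counterpart.
Without convexity, we show that the monotone dependence consistent functionals
are the increasing functions of the family of $\covar$ values.

These results need no continuity of the margins. They hold for a random vector
$X$ and any family of stress events that is closed under finite unions and
intersections. This covers the multivariate supermodular order with fixed $X$,
and it contains Kusuoka's theorem as the case without stress events.

One might expect the classical $\coes$ to play the role that $\es$ has in
Kusuoka's theorem. This is false already in the setting of \cite{MS}, with one
continuously distributed $X$. There we show that two bounded non-negative losses
can be ranked one way by every $\coes_{\alpha,\beta}$ and the opposite way, by an
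arbitrarily large factor, by some $\coes^B$. In the same setting, no proper
closed subfamily of the $\coes^B$ is sufficient.

The main tool is a coupling that maximizes all joint exceedance probabilities of
two random variables at once, subject to an upper bound on the dependence
between one of them and $X$. It is a probabilistic version, for lattices of
events, of a known maximality property of the Demazure product of permutations
\cite{Pf}, and the proof uses the greedy construction of Edmonds \cite{Ed}.

Section~\ref{sec:basics} introduces the setting and the extended versions of
$\covar$ and $\coes$. The coupling, the representation, the ordering theorem and
the minimality results are proved in Section~\ref{sec:general}.
Section~\ref{sec:examples} works out examples, and
Section~\ref{sec:conclusions} discusses what remains open.

\section{Basic definitions and properties}\label{sec:basics}

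Positive values of random variables are losses, and ``increasing'' means
non-decreasing. Events and random variables that agree almost surely are
identified. We write $\E[Y;B]:=\E[Y1_B]$. For $\P(B)>0$ and $\beta\in(0,1]$ we
put $\var_\beta(Y|B):=\inf\{y:\P(Y\le y|B)\ge\beta\}$.

Throughout the paper, $X$ is a fixed random vector in $\R^d$ with arbitrary
distribution. We always assume that the probability space allows
\emph{independent randomization}: for each random vector there is a
$\mathrm{unif}(0,1)$ variable independent of it. Any probability space acquires
this property when it is multiplied by uncountably many copies of the unit
interval.

\begin{definition}\label{def:order}
A \emph{stress lattice} is a family $\Scal\subset\sigma(X)$ that contains
$\emptyset$ and $\Omega$ and is closed under finite unions and intersections.
Given $\Scal$, we write $Y\preceq Y'$ if $F_Y=F_{Y'}$ and
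\begin{equation}\label{eq:order}
\forall S\in\Scal\ \forall y\in\R\qquad \P(S,\,Y>y)\le\P(S,\,Y'>y).
\end{equation}
A functional $R$ is \emph{dependence consistent} if $Y\preceq Y'$ implies
$R(Y)\le R(Y')$.
\end{definition}

\begin{remark}
\begin{enumerate}[(a)]
\item
The \emph{standard case} is that of \cite{MS}: $d=1$, $F_X$ is continuous,
$U:=F_X(X)$, and $\Scal$ consists of the events $\{U\ge\alpha\}$,
$\alpha\in[0,1]$. For $0<\alpha<1$ these are the events
$\{X\ge\var_\alpha(X)\}$. Here $Y\preceq Y'$ is the concordance ordering of
$(X,Y)$ and $(X,Y')$, and
\begin{align*}
\covar_{\alpha,\beta}(Y|X)&:=\var_\beta(Y|U\ge\alpha),\\
\coes_{\alpha,\beta}(Y|X)&:=\frac1{1-\beta}\int_\beta^1\covar_{\alpha,t}(Y|X)\dd t,
\end{align*}
with $\mes_\alpha=\coes_{\alpha,0}$.
\item
Fixing $X$ loses nothing in the standard case. If $(X',Y')$ has continuous
$F_{X'}$, then applying its conditional quantile function to an independent
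uniform variable gives $Y''$ such that $(U,Y'')$ has the law of
$(F_{X'}(X'),Y')$.
\item
A dependence consistent functional depends only on the joint law of $(X,Y)$.
\end{enumerate}
\end{remark}

Let $p\in[1,\infty]$. A functional $R:L^p\to\R$ is \emph{monotone} if $Y\le Y'$
implies $R(Y)\le R(Y')$. It is a \emph{convex risk measure} if it is monotone,
convex, and satisfies $R(Y+c)=R(Y)+c$ for $c\in\R$. If it is also positively
homogeneous, it is \emph{coherent}. For $p=\infty$, the \emph{Fatou property}
means that $R(Y)\le\liminf R(Y_n)$ whenever the $Y_n$ are uniformly bounded and
converge to $Y$ almost surely.

Unless the standard case is specified, $\Scal$ is an arbitrary stress lattice.
For events $A$ and $B$ we define
\begin{equation}\label{eq:r}
r(B,A):=\inf_{S\in\Scal}\bigl\{\P(B\setminus S)+\P(A\cap S)\bigr\}.
\end{equation}

\begin{lemma}\label{lem:r}
Let $A,A',B,B'$ be events.
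\begin{enumerate}[(a)]
\item
The function $r$ is increasing in both arguments, and
\begin{gather*}
\P(A\cap B)\le r(B,A)\le\min\{\P(A),\P(B)\},\\
|r(B,A)-r(B',A')|\le\P(B\triangle B')+\P(A\triangle A').
\end{gather*}
For $S\in\Scal$ one has $r(S,A)=\P(A\cap S)$.
\item
$r(B\cup B',A\cap A')+r(B\cap B',A\cup A')\le r(B,A)+r(B',A')$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a). Monotonicity, the lower bound and the Lipschitz bound hold for each
term of the infimum. The upper bound comes from the choices $S=\Omega$ and
$S=\emptyset$. If $B\in\Scal$, the choice $S=B$ attains the lower bound.

Part (b). For $S,S'\in\Scal$ we have
\begin{align*}
1_{(B\cup B')\setminus(S\cup S')}+1_{(B\cap B')\setminus(S\cap S')}
&\le 1_{B\setminus S}+1_{B'\setminus S'},\\
1_{(A\cap A')\cap(S\cup S')}+1_{(A\cup A')\cap(S\cap S')}
&\le 1_{A\cap S}+1_{A'\cap S'}.
\end{align*}
Indeed, both are equalities on $S\cap S'$ and outside $S\cup S'$. On
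$S\setminus S'$ they read $1_{B\cap B'}\le1_{B'}$ and $1_{A\cap A'}\le1_A$, and
the case $S'\setminus S$ is symmetric. Add the two inequalities and take
expectations. As $S\cup S'$ and $S\cap S'$ belong to $\Scal$, the infimum over
$S$ and $S'$ gives the claim.
\end{proof}

\begin{definition}\label{def:ext}
For an event $B$ with $\P(B)>0$ and $\beta\in(0,1)$, the \emph{extended}
$\covar$ and $\coes$ are
\begin{align*}
\covar^B_\beta(Y)&:=\inf\bigl\{y: r(B,\{Y>y\})\le(1-\beta)\P(B)\bigr\},\\
\coes^B(Y)&:=\int_0^1\covar^B_t(Y)\dd t,\qquad Y\in L^1.
\end{align*}
\end{definition}

The event $B$ need not belong to $\sigma(X)$. By Lemma~\ref{lem:r}(a),
$y\mapsto1-r(B,\{Y>y\})/\P(B)$ is a distribution function whose two tails are at
most $1/\P(B)$ times those of $Y$. Its quantiles are the $\covar^B_\beta(Y)$, and
its mean is $\coes^B(Y)$. Hence $\coes^B(Y)$ is finite, and
\begin{equation}\label{eq:Lambda}
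\Lambda_B(Y):=\P(B)\coes^B(Y)
=\int_\R\bigl(r(B,\{Y>y\})-\P(B)1_{\{y<0\}}\bigr)\dd y .
\end{equation}
We set $\Lambda_B:=0$ if $\P(B)=0$. Lemma~\ref{lem:r}(a) also gives
\begin{equation}\label{eq:Lip}
\E[Y;B]\le\Lambda_B(Y),\qquad|\Lambda_B(Y)-\Lambda_B(Y')|\le\E|Y-Y'|,
\end{equation}
and $\covar^S_\beta(Y)=\var_\beta(Y|S)$ for non-null $S\in\Scal$. It is immediate
from \eqref{eq:order} and \eqref{eq:r} that $\covar^B_\beta$ and $\coes^B$ are
dependence consistent.

Let $\Tcal$ be the set of random variables $T$ with finitely many values such
that $\{T\le y\}\in\Scal$ for all $y$. These are thresholds that decrease with
the severity of the stress. Since $\{T+T'\le y\}$ is the union of the events
$\{T\le a\}\cap\{T'\le y-a\}$ over the values $a$ of $T$, the set $\Tcal$ is a
convex cone. It contains the constants and $1_{\Omega\setminus S}$ for
$S\in\Scal$.

In the standard case we call $h(\gamma):=\P(B,\,U<\gamma)$ the \emph{profile}
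of $B$. By continuity in $\gamma$, \eqref{eq:r} becomes
\begin{equation}\label{eq:rstd}
r(B,A)=\min_{0\le\gamma\le1}\bigl\{h(\gamma)+\P(A,\,U\ge\gamma)\bigr\}.
\end{equation}
So $\coes^B$ depends only on $h$, and we also denote it by $\coes^h$. The
profiles form the set $\Hcal$ of increasing $1$-Lipschitz functions on $[0,1]$
with $h(0)=0<h(1)$. Indeed, such an $h$ is the profile of $\{W<h'(U)\}$, where
$W$ is uniform and independent of $U$.

\begin{proposition}\label{prop:basic}
Let $\P(B)>0$ and $Y\in L^1$.
\begin{enumerate}[(a)]
\item
One has
\begin{equation}\label{eq:RU}
\Lambda_B(Y)=\inf_{T\in\Tcal}\bigl\{\E[T;B]+\E(Y-T)_+\bigr\},
\end{equation}
and $\coes^B$ is coherent on $L^1$.
\item
In the standard case, if $B$ has profile $h$ and $\beta\in(0,1)$, then
\[
\covar^B_\beta(Y)=\inf_{\alpha:\ h(\alpha)\le(1-\beta)h(1)}
\covar_{\alpha,\beta_\alpha}(Y|X),
\]
where $\beta_\alpha:=1-\bigl((1-\beta)h(1)-h(\alpha)\bigr)/(1-\alpha)$.
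\item
In the standard case, let $\alpha,\beta\in[0,1)$, $b:=(1-\alpha)(1-\beta)$, and
$B=\{\alpha\le U<\alpha+b\}$. Then
\begin{equation}\label{eq:interval}
r(B,A)=\min\{\P(A,\,U\ge\alpha),\,b\}
\end{equation}
and $\coes^B(Y)=\coes_{\alpha,\beta}(Y|X)$.
\end{enumerate}
\end{proposition}

\begin{remark}
For $\Scal=\{\emptyset,\Omega\}$ the thresholds are constant, and \eqref{eq:RU}
is the formula of Rockafellar and Uryasev \cite{RU} for $\es_{1-\P(B)}$.
Describing monotone functions through a lattice of level sets is a standard
device in isotonic regression (cf.\ \cite{AZ}). The inequality in
Lemma~\ref{lem:r}(b) is the one satisfied by the linking functions of Schrijver
\cite{Sch}.
\end{remark}

\begin{proof}[Proof of Proposition~\ref{prop:basic}]
Part (a). For $T\in\Tcal$, the expression $\E[T;B]+\E(Y-T)_+$ equals
\[
\int_\R\bigl(\P(B,\,T>y)+\P(Y>y,\,T\le y)-\P(B)1_{\{y<0\}}\bigr)\dd y .
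\]
As $\{T\le y\}\in\Scal$, this is at least $\Lambda_B(Y)$.

Both sides of \eqref{eq:RU} are $1$-Lipschitz on $L^1$. For the reverse
inequality we may therefore assume that $Y$ takes values in a grid
$\{c,c+\delta,\dots,c+m\delta\}$. With $A_i:=\{Y>c+i\delta\}$, $0\le i<m$, we have
\[
Y=c+\delta\sum_i1_{A_i},\qquad\Lambda_B(Y)=c\,\P(B)+\delta\sum_i r(B,A_i).
\]
For arbitrary $S_i\in\Scal$ put
$T:=c+\delta\sum_i1_{\Omega\setminus S_i}\in\Tcal$. Then
$(Y-T)_+\le\delta\sum_i1_{A_i\cap S_i}$, so that
\[
\E[T;B]+\E(Y-T)_+\le c\,\P(B)+\delta\sum_i\bigl(\P(B\setminus S_i)+\P(A_i\cap S_i)\bigr).
\]
The infimum over the $S_i$ proves \eqref{eq:RU}. Coherence follows because
$\Tcal$ is a convex cone containing the constants and $x\mapsto x_+$ is
increasing and sublinear.

Part (b). By \eqref{eq:rstd}, $r(B,\{Y>y\})\le(1-\beta)h(1)$ holds if and only if
\[
\P(Y>y,\,U\ge\alpha)\le(1-\beta)h(1)-h(\alpha)
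\]
for some $\alpha$. The right side must then be non-negative, which forces
$\alpha<1$. It is also smaller than $h(1)-h(\alpha)\le1-\alpha$. Thus
$\beta_\alpha\in(0,1]$, and the inequality says that
$y\ge\covar_{\alpha,\beta_\alpha}(Y|X)$.

Part (c). The function minimized in \eqref{eq:rstd} decreases on $[0,\alpha]$,
increases on $[\alpha,\alpha+b]$, and decreases on $[\alpha+b,1]$. Its minimum is
attained at $\alpha$ or at $1$, which gives \eqref{eq:interval}. Hence
$\covar^B_t=\covar_{\alpha,\beta+t(1-\beta)}$, and it remains to integrate
over $t$.
\end{proof}

\section{General results}\label{sec:general}

The first result explains the meaning of $r$. It determines how closely a loss
can be aligned with a given random variable $Z$ when its distribution is fixed
and its dependence on $X$ may only be reduced.

\begin{theorem}\label{thm:coupling}
For any real random variables $Y$ and $Z$ there is $Y^*\preceq Y$ such that,
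simultaneously for all $y,z\in\R$,
\[
\P(Z>z,\,Y^*>y)=r(\{Z>z\},\{Y>y\})=\max_{\Yt\preceq Y}\P(Z>z,\,\Yt>y).
\]
\end{theorem}

\begin{remark}
\begin{enumerate}[(a)]
\item
For $\Scal=\{\emptyset,\Omega\}$ this is the upper Fr\'echet--Hoeffding bound.
For $\Scal=\sigma(X)$ it is the conditionally comonotonic coupling used for risk
bounds in factor models \cite{BRVW,AR}.
\item
In the standard case with continuous margins, the middle term is, up to a
reflection, the min-plus or Demazure product of two copulas. The min-plus
formula for permutations is due to Tiskin \cite{Ti}, and Defant
\cite[Proposition 3.2]{De} showed that the product of two copulas is a copula.
For permutations, the analogue of the maximality in Theorem~\ref{thm:coupling}
is known; see \cite[Theorem B]{Pf} and the references there. The proof below
does not use these results and needs no total order of the stress events. Its
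first step is the greedy construction for submodular functions \cite{Ed}.
\end{enumerate}
\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:coupling}]
Put $A_y:=\{Y>y\}$. For $\Yt\preceq Y$ and any event $B$,
\[
\P(B,\,\Yt>y)\le r(B,\{\Yt>y\})\le r(B,A_y).
\]
It therefore suffices to construct $Y^*\preceq Y$ satisfying the first equality.

\emph{Step 1: finite partitions.}
Let $z_1,z_2,\dots$ enumerate $\Q$. Since $\sigma(X)$ is countably generated,
there is a sequence $S_1,S_2,\dots$ in $\Scal$ that is dense in $\Scal$ for the
distance $\P(S\triangle S')$. Fix $n$, and let $D_1,\dots,D_m$ be the atoms of
the finite algebra generated by $S_k$ and $\{Z>z_k\}$, $k\le n$. The events
$\{Z>z_k\}$ are nested. Hence we can number the atoms so that each of these
events is one of the sets $B_j:=D_1\cup\dots\cup D_j$, $0\le j\le m$. For
$y\in\Q$ put
\[
w_j(y):=r(B_j,A_y)-r(B_{j-1},A_y),\qquad
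q_{n,y}:=\sum_{j=1}^m\frac{w_j(y)}{\P(D_j)}1_{D_j},
\]
with $0/0:=0$. Lemma~\ref{lem:r}(a) gives $0\le w_j(y)\le\P(D_j)$, so
$0\le q_{n,y}\le1$.

For $y<y'$, Lemma~\ref{lem:r}(b) applied to the pairs $(B_{j-1},A_{y'})$ and
$(B_j,A_y)$ yields
\[
r(B_j,A_{y'})+r(B_{j-1},A_y)\le r(B_{j-1},A_{y'})+r(B_j,A_y).
\]
This means $w_j(y')\le w_j(y)$. Thus $q_{n,y}$ is decreasing in $y$.

Next let $H$ be a union of atoms. If $D_j\subset H$, then Lemma~\ref{lem:r}(b)
applied to $(B_{j-1},A_y)$ and $(H\cap B_j,A_y)$ yields
\[
w_j(y)\le r(H\cap B_j,A_y)-r(H\cap B_{j-1},A_y).
\]
For the other indices $j$ the right side is zero. Summation gives
$\E[q_{n,y};H]\le r(H,A_y)$. If $H$ is one of the $B_j$, then equality holds by
the definition of the $w_j$. Consequently, for $k\le n$,
\begin{equation}\label{eq:three}
\begin{gathered}
\E q_{n,y}=\P(A_y),\qquad \E[q_{n,y};S_k]\le\P(A_y\cap S_k),\\
\E[q_{n,y};Z>z_k]=r(\{Z>z_k\},A_y).
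\end{gathered}
\end{equation}

\emph{Step 2: passage to the limit.}
The $q_{n,y}$ are bounded in the Hilbert space $L^2(\sigma(X,Z))$. Along a
diagonal subsequence they converge weakly to limits $q_y$ for all $y\in\Q$. Weak
limits preserve almost sure inequalities. So, outside one null set, $q_y$ lies
in $[0,1]$ and is decreasing in $y\in\Q$. The relations \eqref{eq:three} hold
for $q_y$ and all $k$. By density, $\E[q_y;S]\le\P(A_y\cap S)$ for all
$S\in\Scal$.

\emph{Step 3: randomization.}
Let $W$ be uniform and independent of $(X,Z)$, and define
$Y^*:=\sup\{y\in\Q:W<q_y\}$. For real $y$, the events $\{W<q_{y'}\}$ increase to
$\{Y^*>y\}$ as $y'\downarrow y$ through rationals $y'>y$. Hence
\[
\P(H,\,Y^*>y)=\lim_{y'\downarrow y}\E[q_{y'};H],\qquad H\in\sigma(X,Z).
\]
Moreover, $A_{y'}$ increases to $A_y$. The choice $H=\Omega$ shows that $Y^*$ has
the distribution of $Y$; in particular it is finite. The choices $H\in\Scal$
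show that $Y^*\preceq Y$. The choice $H=\{Z>z\}$ and the Lipschitz bound for $r$
give the required equality for rational $z$. Both of its sides are
right-continuous in $z$, so it holds for all $z$.
\end{proof}

From now on, $p'$ denotes the exponent conjugate to $p\in[1,\infty]$.

\begin{corollary}\label{cor:hull}
\begin{enumerate}[(a)]
\item
For $Y\in L^p$ and non-negative $Z\in L^{p'}$,
\[
\max_{\Yt\preceq Y}\E[Z\Yt]=M_Z(Y):=\int_0^\infty\Lambda_{\{Z>z\}}(Y)\dd z,
\]
and the integral converges absolutely.
\item
Let $\P(B)>0$ and $\beta\in(0,1)$. The smallest dependence consistent functional
that dominates $\var_\beta(\cdot|B)$ is $\covar^B_\beta$. On $L^1$, the smallest
one that dominates $\E[\,\cdot\,|B]$ is $\coes^B$.
\item
Two random variables $Y,Y'$ with arbitrary distributions satisfy
\eqref{eq:order} if and only if $Y\le Y^*\preceq Y'$ for some $Y^*$.
\end{enumerate}
\end{corollary}

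\begin{proof}
Part (a). Take $Y^*$ from Theorem~\ref{thm:coupling}. By \eqref{eq:Lambda},
\[
\E[\Yt;Z>z]\le\Lambda_{\{Z>z\}}(Y)=\E[Y^*;Z>z]
\]
for all $z$ and all $\Yt\preceq Y$. Now integrate over $z>0$. Fubini's theorem
applies because $Z\Yt$ and $ZY^*$ are integrable.

Part (b). Both functionals are dependence consistent, and they are majorants
because $r(B,A)\ge\P(A\cap B)$. Theorem~\ref{thm:coupling} with $Z=1_B$ gives
$Y^*\preceq Y$ with $\var_\beta(Y^*|B)=\covar^B_\beta(Y)$ and, for $Y\in L^1$,
$\E[Y^*|B]=\coes^B(Y)$. Any dependence consistent majorant $R$ satisfies
$R(Y)\ge R(Y^*)$, and the claim follows.

Part (c). Sufficiency is clear. If \eqref{eq:order} holds, then \eqref{eq:r}
gives $r(\{Y>y\},\{Y'>y\})\ge\P(Y>y)$. Apply Theorem~\ref{thm:coupling} to $Y'$
and $Z=Y$. It yields $Y^*\preceq Y'$ with $\P(Y>y,\,Y^*>y)=\P(Y>y)$ for all $y$,
and hence $Y\le Y^*$.
\end{proof}

We can now state the main theorem. A \emph{density} is a random variable
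$Z\ge0$ with $\E Z=1$. For a density, $\P(Z>z)\dd z$ is a probability measure on
$(0,\infty)$.

\begin{theorem}\label{thm:main}
Let $\Scal$ be a stress lattice, $p\in[1,\infty]$, and $R:L^p\to\R$.
\begin{enumerate}[(a)]
\item
$R$ is monotone and dependence consistent if and only if $R(Y)\le R(Y')$ holds
for all $Y,Y'\in L^p$ such that $\var_\beta(Y|S)\le\var_\beta(Y'|S)$ for all
non-null $S\in\Scal$ and all $\beta\in(0,1)$.
\item
$R$ is a dependence consistent convex risk measure, with the Fatou property if
$p=\infty$, if and only if there are a non-empty set $\Zcal\subset L^{p'}$ of
densities and a function $c:\Zcal\to\R$ such that, for all $Y\in L^p$,
\begin{equation}\label{eq:rep}
R(Y)=\sup_{Z\in\Zcal}\left(\int_0^\infty\coes^{\{Z>z\}}(Y)\,\P(Z>z)\dd z-c(Z)\right).
\end{equation}
Such an $R$ is coherent if and only if one can take $c=0$.
\end{enumerate}
\end{theorem}

\begin{remark}
\begin{enumerate}[(a)]
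\item
For $\Scal=\{\emptyset,\Omega\}$, dependence consistency is law invariance, and
\eqref{eq:rep} is the representation of \cite{Ku,FR}. For $\Scal=\sigma(X)$, it
is invariance under the joint law of $(X,Y)$, the property studied in \cite{AL}.
In these two cases $\preceq$ is an equivalence relation, and the relevant
rearrangement inequality is that of Hardy and Littlewood or its conditional
version. We follow the same scheme, with Corollary~\ref{cor:hull}(a) as the
rearrangement inequality.
\item
For $p=\infty$ the Fatou property cannot be omitted. In the standard case,
$R(Y):=\limsup_{\alpha\uparrow1}\mes_\alpha(Y|X)$ is coherent and dependence
consistent. But $R(1_{\{U<1-1/n\}})=0$ for all $n$, whereas $R(1)=1$.
\end{enumerate}
\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Part (a). As in \cite{MS}, we use that two distributions have ordered quantile
functions exactly when they have ordered survival functions. So the condition on
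$Y,Y'$ is equivalent to \eqref{eq:order}. Both $Y\le Y'$ and $Y\preceq Y'$ imply
\eqref{eq:order}, which proves sufficiency. Conversely, let $R$ be monotone and
dependence consistent. If \eqref{eq:order} holds, then
Corollary~\ref{cor:hull}(c) gives $R(Y)\le R(Y^*)\le R(Y')$.

Part (b). We use the classical dual representation. Every convex risk measure
$R:L^p\to\R$, with the Fatou property if $p=\infty$, can be written as
\[
R(Y)=\sup_{Z\in\Zcal}\bigl(\E[ZY]-c(Z)\bigr)
\]
for a non-empty set $\Zcal\subset L^{p'}$ of densities and a function
$c:\Zcal\to\R$, and $c=0$ is possible in the coherent case. See
\cite[Theorem 2.2 and Proposition 3.1]{RS} for $p<\infty$ and
\cite[Section 4.3]{FS} for $p=\infty$. If $R$ is dependence consistent, then
Corollary~\ref{cor:hull}(a) gives
\[
R(Y)=\sup_{\Yt\preceq Y}R(\Yt)
=\sup_{Z\in\Zcal}\,\sup_{\Yt\preceq Y}\bigl(\E[Z\Yt]-c(Z)\bigr)
=\sup_{Z\in\Zcal}\bigl(M_Z(Y)-c(Z)\bigr).
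\]
This is \eqref{eq:rep}.

Conversely, each $M_Z$ is a mixture of coherent, dependence consistent
functionals, and so has both properties. Hence a real-valued $R$ of the form
\eqref{eq:rep} is a dependence consistent convex risk measure, and it is coherent
if $c=0$. Finally, let $|Y_n|\le K$ and $Y_n\to Y$ almost surely. Then
$\Lambda_{\{Z>z\}}(Y_n)\to\Lambda_{\{Z>z\}}(Y)$ by \eqref{eq:Lip}, and these terms
are bounded in absolute value by $K\P(Z>z)$. Dominated convergence gives
$M_Z(Y_n)\to M_Z(Y)$, so the supremum has the Fatou property.
\end{proof}

The representation tells us when all these risk measures agree on the ranking of
two losses. No relation between the two distributions is needed.

\begin{theorem}\label{thm:order}
Let $Y,Y'\in L^p$ with $p\in[1,\infty]$.
\begin{enumerate}[(a)]
\item
The following statements are equivalent:
\begin{enumerate}[(i)]
\item $R(Y)\le R(Y')$ for all risk measures $R$ in Theorem~\ref{thm:main}(b);
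\item $\coes^B(Y)\le\coes^B(Y')$ for all non-null events $B$;
\item $\E(Y-T)_+\le\E(Y'-T)_+$ for all $T\in\Tcal$.
\end{enumerate}
\item
If $F_Y=F_{Y'}$, then these statements are equivalent to $Y\preceq Y'$.
\end{enumerate}
\end{theorem}

\begin{proof}
Part (a). Each $\coes^B$ has the form \eqref{eq:rep} with the single density
$1_B/\P(B)$. Thus (i) implies (ii), and the converse follows from
\eqref{eq:rep}. By \eqref{eq:RU}, (iii) implies (ii). Now assume (ii), take
$T\in\Tcal$, and put $B:=\{Y>T\}$. By \eqref{eq:Lip} and \eqref{eq:RU},
\begin{align*}
\E(Y-T)_+=\E[Y;B]-\E[T;B]&\le\Lambda_B(Y)-\E[T;B]\\
&\le\Lambda_B(Y')-\E[T;B]\le\E(Y'-T)_+ .
\end{align*}

Part (b). By definition, $Y\preceq Y'$ implies (i). For the converse, let
$S\in\Scal$, $y\in\R$, $\eps>0$, and $T:=y+\eps1_{\Omega\setminus S}$. Then
\[
\E(Y-T)_+=\E(Y-y-\eps)_++\int_y^{y+\eps}\P(S,\,Y>t)\dd t .
\]
The first term on the right is the same for $Y$ and $Y'$, so (iii) orders the
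integrals. Dividing by $\eps$ and letting $\eps\downarrow0$ gives
\eqref{eq:order}.
\end{proof}

In the standard case, the $\coes^h$ are indexed by a function, whereas the
classical $\coes$ has only two parameters. The last theorem shows that the larger
family is needed. We equip $\Hcal$ with the uniform distance. By
\eqref{eq:Lambda} and \eqref{eq:rstd}, the map $h\mapsto\coes^h(Y)$ is bounded
and continuous for $Y\in L^\infty$.

\begin{theorem}\label{thm:min}
Consider the standard case.
\begin{enumerate}[(a)]
\item
Let $g\in\Hcal$, let $\Mcal$ be a set of Borel probability measures on $\Hcal$,
and let $c:\Mcal\to\R$. If
\[
\coes^g(Y)=\sup_{\mu\in\Mcal}\left(\int\coes^h(Y)\,\mu(\mathrm{d}h)-c(\mu)\right)
\]
for all $Y\in L^\infty$, then
$\inf_{\mu\in\Mcal}\int\|h-g\|_\infty\,\mu(\mathrm{d}h)=0$. In particular,
Theorem~\ref{thm:main}(b) fails if the profiles are restricted to any proper
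closed subset of $\Hcal$.
\item
For each integer $n\ge1$ there are an event $B$ and bounded $Y,Y'\ge0$ such that
\[
\forall\alpha,\beta\in[0,1)\qquad
\coes_{\alpha,\beta}(Y|X)\le\coes_{\alpha,\beta}(Y'|X),
\]
whereas $\coes^B(Y)\ge\frac n3\coes^B(Y')>0$.
\end{enumerate}
\end{theorem}

\begin{remark}
Let $R$ be any increasing function of the family of all $\coes_{\alpha,\beta}$.
This includes the conditional distortion risk measures of \cite{DLZ} with a
concave distortion of $Y$, and penalized suprema of their mixtures. Take $B$ from
Part (b). If $a\coes^B\le R\le a'\coes^B$ on bounded non-negative losses, with
$a>0$, then $a'/a\ge n/3$. So there is no universal factor within which such
functionals approximate every coherent, dependence consistent risk measure.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:min}]
Part (a). Write $m_\mu(Y):=\int\coes^h(Y)\,\mu(\mathrm{d}h)$. For $\mu\in\Mcal$
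and $\lambda\ge0$ we have $\lambda m_\mu(Y)-c(\mu)\le\lambda\coes^g(Y)$. Taking
$\lambda=0$ and $\lambda\to\infty$ shows that
\begin{equation}\label{eq:dom}
c(\mu)\ge0,\qquad m_\mu\le\coes^g .
\end{equation}
Let $B$ have profile $g$. Put $b:=g(1)$ and $\eta(h):=\max(g-h)\ge0$. From
\eqref{eq:rstd} we obtain, for $h\in\Hcal$, $\eps\in(0,1)$ and $\alpha\in[0,1]$,
\begin{gather*}
\coes^h(1_{\{U\ge1-\eps\}})=\frac{\min\{\eps,h(1)\}}{h(1)},\qquad
\coes^h(1_B)=\frac{b-\eta(h)}{h(1)},\\
\coes^h(1_{\{U<\alpha\}})=\frac{h(\alpha)}{h(1)}.
\end{gather*}
Fix $\mu\in\Mcal$ and define
\[
s:=1-\int\frac b{h(1)}\,\mu(\mathrm{d}h),\qquad
t:=\int\frac{\eta(h)}{h(1)}\,\mu(\mathrm{d}h)\ge0 .
\]
Insert the first formula into \eqref{eq:dom}, divide by $\eps$, and let
$\eps\downarrow0$. Monotone convergence gives $s\ge0$. The second formula gives
$s+t=1-m_\mu(1_B)$. The third formula and \eqref{eq:dom} give
\[
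\int\frac{h(\alpha)-g(\alpha)}{h(1)}\,\mu(\mathrm{d}h)
\le\frac{g(\alpha)}b-\frac{g(\alpha)}b(1-s)\le s .
\]
Since $h(1)\le1$ and $|h(\alpha)-g(\alpha)|\le h(\alpha)-g(\alpha)+2\eta(h)$, it
follows that
\[
\int|h(\alpha)-g(\alpha)|\,\mu(\mathrm{d}h)\le s+2t\le2\bigl(1-m_\mu(1_B)\bigr).
\]
The function $h-g$ is $1$-Lipschitz. Summing over $\alpha=1/N,2/N,\dots,1$ we
get, for every integer $N\ge1$,
\[
\int\|h-g\|_\infty\,\mu(\mathrm{d}h)\le\frac1N+2N\bigl(1-m_\mu(1_B)\bigr).
\]
As $\coes^g(1_B)=1$, the assumed representation and \eqref{eq:dom} imply
$\sup_\mu m_\mu(1_B)=1$. Hence the infimum in the theorem is at most $1/N$ for
all $N$. For the last assertion, choose $g$ outside the given closed subset.

Part (b). Put $K:=2n$ and $\delta:=K^{-n-3}$. For $j=1,\dots,n$ let
\[
I_j:=\Bigl\{\tfrac{j-1}n\le U<\tfrac jn\Bigr\},\qquad
B_j:=\Bigl\{\tfrac{j-1}n\le U<\tfrac{j-1}n+\delta K^j\Bigr\}.
\]
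Since $\delta K^j\le1/K$, the event $B_j$ lies in the lower half of $I_j$. Define
$B:=B_1\cup\dots\cup B_n$ and
\[
Y:=\sum_{j=1}^nK^{-j}1_{B_j},\qquad
T:=\sum_{j=1}^n2K^{-j-1}1_{I_j},\qquad
Y':=T+2\cdot1_{\{U\ge1-\delta\}} .
\]
Then $T\in\Tcal$ and $\E[T;B]=2n\delta/K=\delta$. By \eqref{eq:Lip} and
\eqref{eq:RU},
\[
\Lambda_B(Y)\ge\E[Y;B]=n\delta,\qquad\delta\le\Lambda_B(Y')\le3\delta .
\]
This proves the claim about $\coes^B$.

Next we show that, for all $\alpha\in[0,1)$ and $t\in\R$,
\begin{equation}\label{eq:sl}
\E[(Y-t)_+;U\ge\alpha]\le\E[(Y'-t)_+;U\ge\alpha].
\end{equation}
As $Y,Y'\ge0$, the case $t<0$ follows from the case $t=0$. The left side vanishes
if $t>1$ or if $\{U\ge\alpha\}$ does not meet $B$. Otherwise let $j$ be the
smallest index with $\P(B_j,\,U\ge\alpha)>0$. Then $\{U\ge\alpha\}$ contains the
upper half of $I_j$, which has probability $1/K$, and it contains
$\{U\ge1-\delta\}$.

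If $K^{-j-1}\le t\le1$, only $B_j$ contributes to the left side, which is
therefore at most $\delta$. The right side is at least $(2-t)\delta\ge\delta$. If
$0\le t<K^{-j-1}$, the left side is at most $\E Y=n\delta$. On $I_j$ we have
$Y'-t\ge K^{-j-1}$, so the right side is at least
$K^{-j-2}\ge K\delta\ge n\delta$. This proves \eqref{eq:sl}.

Finally, the formula of \cite{RU} for the conditional distribution reads
\begin{equation}\label{eq:RUclassic}
\coes_{\alpha,\beta}(Y|X)
=\inf_{t\in\R}\Bigl\{t+\frac{\E[(Y-t)_+\,|\,U\ge\alpha]}{1-\beta}\Bigr\}.
\end{equation}
Together with \eqref{eq:sl}, it gives the ordering of $\coes_{\alpha,\beta}$.
\end{proof}

\section{Examples}\label{sec:examples}

The first three examples belong to the standard case. The fourth treats several
conditioning institutions. We write $\Phi$ and $\varphi$ for the standard normal
distribution function and density.

\subsection{Conditioning on a narrow band}

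The original $\covar$ of \cite{AB} conditions on $X=\var_\alpha(X)$, and it is
shown in \cite{MS} that it is not dependence consistent. Consider its
approximation $\var_\beta(Y|\alpha\le U<\alpha+\eps)$ with $0<\eps\le1-\alpha$. By
Corollary~\ref{cor:hull}(b) and \eqref{eq:interval}, its smallest dependence
consistent majorant is
\[
\covar_{\alpha,\beta'}(Y|X),\qquad\beta'=1-\frac{\eps(1-\beta)}{1-\alpha}.
\]
Thus the smallest upward correction that restores consistency leads exactly to
the definition of \cite{GE}, at a higher confidence level. As $\eps\downarrow0$,
it increases to the essential supremum of $Y$ on $\{U\ge\alpha\}$.

\subsection{A new profile in the Gaussian model}

Let $(X,Y)$ be bivariate normal with standard margins and correlation $\rho$.
For $\alpha,\beta\in(0,1)$ take the profile $h(u)=(1-\beta)(u-\alpha)_+$. With
$G_y(u):=\P(Y>y|U=u)$, formula \eqref{eq:rstd} reads
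\[
r(B,\{Y>y\})=\min_{\alpha\le\gamma\le1}
\Bigl\{(1-\beta)(\gamma-\alpha)+\int_\gamma^1G_y(u)\dd u\Bigr\}.
\]
For $\rho\ge0$ the function $G_y$ is increasing. The expression in braces is then
concave in $\gamma$, and the minimum agrees with \eqref{eq:interval}. For
$\rho\le0$ the function $G_y$ is decreasing, and the minimum equals
$\int_\alpha^1\min\{1-\beta,G_y(u)\}\dd u$. In that case \eqref{eq:Lambda} shows
that $\coes^h(Y)$ is the average of $\es_\beta(Y|U=u)$ over $u\in(\alpha,1)$.
With $e_t:=\varphi(\Phi^{-1}(t))/(1-t)$ we obtain
\[
\coes^h(Y)=
\begin{cases}
\rho\,e_\alpha+\sqrt{1-\rho^2}\,e_\beta,&\rho\le0,\\
\coes_{\alpha,\beta}(Y|X),&\rho\ge0.
\end{cases}
\]
The first expression comes from pointwise conditioning and would decrease for
$\rho$ near $1$, like the measures criticized in \cite{MS}. The minimum in
\eqref{eq:rstd} prevents this by switching to tail conditioning at $\rho=0$.

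\subsection{The classical $\coes$ does not determine concordance}

Let $N$ be standard normal and independent of $U$, and put
\[
Y:=(1+1_{\{U<1/2\}})N,\qquad Y':=(1+1_{\{U\ge1/2\}})N .
\]
These losses have the same continuous distribution. Given $U\ge\alpha$, each is a
mixture of the laws of $N$ and $2N$, and the weight of $2N$ is at least as large
for $Y'$ as for $Y$. Since $\E(N-t)_+\le\E(2N-t)_+$ for all $t$,
\eqref{eq:RUclassic} gives
$\coes_{\alpha,\beta}(Y|X)\le\coes_{\alpha,\beta}(Y'|X)$ at all levels. However,
\[
\P(U\ge\tfrac12,\,Y>-1)=\tfrac12\Phi(1)>\tfrac12\Phi(\tfrac12)
=\P(U\ge\tfrac12,\,Y'>-1).
\]
So $Y\preceq Y'$ fails, and Theorem~\ref{thm:order}(b) would be false with the
classical $\coes$ in statement (ii).

\subsection{Several institutions and the supermodular order}\label{subsec:multi}

Let $d$ be arbitrary, and let $\Scal$ consist of the events $\{X\in\Gamma\}$ with
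a Borel upper set $\Gamma\subset\R^d$. This lattice contains the scenarios in
which at least $k$ of the $d$ institutions exceed their $\var$. We check that
$Y\preceq Y'$ is the supermodular ordering of $(X,Y)$ and $(X,Y')$, that is,
$\E f(X,Y)\le\E f(X,Y')$ for all bounded continuous supermodular $f$.

Assume $Y\preceq Y'$. Let $\psi$ be a left-continuous step function with values
$y_0<\dots<y_m$ and jumps at $t_1<\dots<t_m$. Then
\[
f(x,\psi(y))=f(x,y_0)+\sum_{i=1}^m\bigl(f(x,y_i)-f(x,y_{i-1})\bigr)1_{\{y>t_i\}} .
\]
The differences are bounded and increasing in $x$. Integrating \eqref{eq:order}
over their level sets and using $F_Y=F_{Y'}$ gives
$\E f(X,\psi(Y))\le\E f(X,\psi(Y'))$. Now let $\psi$ tend to the identity.

Conversely, assume the supermodular ordering. Functions of $y$ alone show that
$F_Y=F_{Y'}$. Put $\xi_i:=\arctan x_i$. Let $g$ be smooth and increasing on
$\R^d$, and let $\psi:\R\to[0,1]$ be continuous and increasing. Then
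$g(\xi)\psi(y)+K\sum_{i<j}\xi_i\xi_j$ is bounded, continuous and, for large $K$,
supermodular. The last term cancels in the comparison. Letting $\psi$ tend to
$1_{(t,\infty)}$, we see that the laws of $\xi(X)$ given $Y>t$ and given $Y'>t$
are ordered on smooth increasing functions whenever $\P(Y>t)>0$. Hence they, and
the corresponding laws of $X$, are ordered in the usual stochastic order
(cf.\ \cite[Section 3.3]{MSt}). This is \eqref{eq:order}.

Theorem~\ref{thm:main}(b) therefore represents the convex risk measures on $L^p$
(with the Fatou property if $p=\infty$) that respect the supermodular order for
fixed $X$.

\section{Conclusions}\label{sec:conclusions}

The theorem of \cite{MS} identifies $\covar$ as a dependence consistent risk
measure. Theorem~\ref{thm:main} describes the whole class to which it belongs.
The monotone members are the increasing functions of the $\covar$ values. The
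convex risk measures among them, subject to the Fatou property on $L^\infty$,
are generated by the extended $\coes$ in the same way as law invariant convex
risk measures are generated by $\es$.

For one continuously distributed $X$, the new building blocks are averages of
lower envelopes of ordinary $\covar$ values, so they need no model input beyond
the $\covar$ at all levels. By Theorem~\ref{thm:min}, weighted sums of classical
$\coes$ and their suprema form a strictly smaller class.

Two questions are not settled here. First, our representation concerns monotone
functionals, whereas risk contribution measures defined as differences of
$\covar$ or $\coes$ values are in general not monotone. Second, for $d\ge2$ the
concordance order is defined by orthants, which do not form a lattice. It is
implied by the order of Section~\ref{subsec:multi}. Under the assumptions of
Theorem~\ref{thm:main}(b), a convex risk measure that respects it thus has a
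representation \eqref{eq:rep}. We do not determine which representations arise
in this way.

\end{document}
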